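\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\PPT}{\operatorname{PPT}}
\newcommand{\Mon}{\mathfrak{M}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\begin{document}

\title{The smallest ebit-normalized selective PPT monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eisert and Wilde showed that the Rains relative entropy does not increase on average under selective operations that completely preserve the positivity of the partial transpose (PPT). We determine how small such a monotone can be on finite-dimensional states, if it is ebit-normalized: it takes the usual values on maximally entangled states, and one extra ebit raises it by at most one. We give a single-copy formula for the smallest such monotone. It can be approximated in polynomial time by semi-definite programming, and it is convex, strongly superadditive, asymptotically continuous, and zero only on PPT states. In local dimension $d$, it lies at most $\frac12\log d+O(\log\log d)$ below the Rains relative entropy. We construct states on which it tends to zero while the Rains relative entropy is of order $\log d$. As an application, we prove that every normalized, subadditive, selective PPT monotone is an upper bound on distillable entanglement, with no continuity assumption. We also show that the rate of heralded, error-free PPT distillation is either zero or the full PPT distillable entanglement.
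\end{abstract}

\section{Introduction}

Entanglement cannot be created by distant parties who act locally and communicate classically. A measure of entanglement should reflect this, and a standard way of asking it to do so is \emph{selective monotonicity} \cite{Vidal}: averaged over the outcomes of a free operation, the measure must not grow. It is often convenient to enlarge local operations and classical communication (LOCC) to the operations that completely preserve the \emph{positivity of the partial transpose (PPT)}. This leads to the Rains relative entropy $R$ \cite{Rains,ADVW}, an efficiently computable upper bound on distillable entanglement.

Eisert and Wilde \cite{EW} proved that $R$ and several of its R\'enyi variants are selective PPT monotones. They put $R$ forward as the smallest known computable selective monotone, and they used their theorem to bound the probabilistic approximate distillable entanglement. Smaller quantities are available. Regularization can lower $R$ \cite{WD17}, and the regularized and measured Rains bounds can both be computed \cite{FFF}. Lami \cite{Lami} has recently shown that the PPT distillable entanglement can lie strictly below even the regularized Rains bound. These results do not say where the descent ends. Nor do the classical extremality theorems for distillable entanglement \cite{HHH,DHR}, which assume a form of continuity as well as conditions on tensor powers.

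In this work, we find the end point. We consider all selective PPT monotones that take the usual values on maximally entangled states and grow by at most one when an ebit is supplied. Their pointwise infimum is again such a monotone, for formal reasons (compare ref.~\cite{GT}). Our main result evaluates this infimum, which we call $K$. It is an optimization over two measurements on a single copy of the state, and it is efficiently computable. It also equals the expected net number of \emph{perfect} ebits that PPT operations can extract from one copy when ebits may be borrowed. The proof covers a R\'enyi family of monotonicity conditions, and shows that the sandwiched Rains relative entropy of order $\alpha\in[1,\infty]$ is the smallest in its class only for $\alpha=\infty$. We further prove that the largest gap between $R$ and $K$ in local dimension $d$ is of order $\log d$, and that a gap of this order occurs on states where $K$ nearly vanishes.

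As an application, we bound one-shot, variable-length probabilistic PPT distillation from both sides in terms of $K$. In the asymptotic setting, we find that any normalized, subadditive, selective PPT monotone is an upper bound on distillable entanglement. Thus the property established in ref.~\cite{EW} can replace the continuity assumption of ref.~\cite{HHH}. The statement becomes false if ``selective'' is dropped, or if PPT is replaced by LOCC.

The closest earlier formulas are the achievable rates of Rains \cite[Theorem~6.4]{Rains} and Lami \cite[Theorem~1]{Lami}. Lami's quantity $L$ results from ours by restricting the second measurement to multiples of the identity. He proves that $L$, as well as a refinement that retains operator absolute values, regularizes to the PPT distillable entanglement, and he derives a faithful lower bound on that rate. What we add is an exact extremal and operational characterization at the level of one copy. Our protocol uses perfect ebits to make a test error-free. This idea is related to the PPT maps of Ishizaka and Plenio \cite{IP}, and to the observation of Yu, Duan, and Ying \cite{YDY} that one ebit lets a PPT measurement distinguish any pure state from its orthogonal complement. The expected exact yield of pure states under LOCC was found by Jonathan and Plenio \cite{JP}.

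\section{Preliminaries}

We first fix notation and then define the classes of monotones to be compared.

\subsection{States, operations, and Rains relative entropies}

All systems are finite-dimensional, all outcome sets are finite, and logarithms are binary. We write $H$ for the entropy, $h_2$ for the binary entropy, and $X^\Gamma$ for the partial transpose of $X$ on Bob's systems. The maximally entangled state of Schmidt rank $m$ is $\Phi_m$, so that $\Phi_2$ is an ebit and $\Phi_1$ is trivial. Recall that $\Phi_m^\Gamma=F/m$, where $F=\Pi_+-\Pi_-$ is the swap and $\Pi_\pm$ are its spectral projections. Every state satisfies $\|\rho^\Gamma\|_1\le\min\{d_A,d_B\}$.

A \emph{selective PPT operation} is a family $\{\mathcal P_x\}_x$ such that all $\mathcal P_x$ and all $\Gamma\circ\mathcal P_x\circ\Gamma$ are completely positive and $\sum_x\Tr\circ\,\mathcal P_x=\Tr$. It turns $\rho$ into $\rho_x=\mathcal P_x(\rho)/p_x$ with probability $p_x=\Tr\mathcal P_x(\rho)$. The output spaces may depend on $x$. This is only a convenience, since local isometries can be undone by local channels.

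With $\PPT'\coloneqq\{\sigma\ge0:\|\sigma^\Gamma\|_1\le1\}$, the Rains relative entropies are
\begin{equation*}
\widetilde R_\alpha(\rho)\coloneqq\inf_{\sigma\in\PPT'}\widetilde D_\alpha(\rho\|\sigma),\qquad\alpha\in[1,\infty].
\end{equation*}
Here $\widetilde D_\alpha$ is the sandwiched R\'enyi relative entropy, $\widetilde D_1$ is the quantum relative entropy, and $\widetilde D_\infty$ is the max-relative entropy. Thus $R=\widetilde R_1$. The max-Rains relative entropy has the dual form \cite{WD16}
\begin{equation}\label{eq:maxrains}
\widetilde R_\infty(\rho)=\log\max\{\Tr[\rho Q]:Q\ge0,\ \|Q^\Gamma\|_\infty\le1\}.
\end{equation}

Our protocols are built from the following selective version of a construction of Rains \cite{Rains}.

\begin{lemma}[Isotropic outputs]\label{lem:iso}
Let $A_x,B_x\ge0$ and integers $k_x\ge2$ satisfy $\pm(k_x+1)A_x^\Gamma\le B_x^\Gamma$. Suppose that $N\coloneqq\sum_x(A_x+B_x)$ satisfies $N\le I$ and $N^\Gamma\le I$. Then the maps
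\begin{equation*}
\mathcal P_x(X)\coloneqq\Tr[A_xX]\,\Phi_{k_x}+\Tr[B_xX]\,\frac{I-\Phi_{k_x}}{k_x^2-1},
\end{equation*}
together with the failure map $X\mapsto\Tr[(I-N)X]\,\Phi_1$, form a selective PPT operation.
\end{lemma}

\begin{proof}
All maps are completely positive, and together they preserve the trace. The failure map is PPT because $I-N^\Gamma\ge0$. Omitting the index $x$, we have
\begin{equation*}
\mathcal P(X^\Gamma)^\Gamma=\Tr\Big[\Big(\frac{B^\Gamma}{k+1}+A^\Gamma\Big)X\Big]\frac{\Pi_+}{k}
+\Tr\Big[\Big(\frac{B^\Gamma}{k-1}-A^\Gamma\Big)X\Big]\frac{\Pi_-}{k}.
\end{equation*}
Both operators in parentheses are positive semi-definite by assumption.
\end{proof}

\subsection{Ebit-normalized monotones}

For $\alpha\in[1,\infty]$, set $s\coloneqq1-1/\alpha$. Given probabilities $p_x$ and numbers $t_x\in[-\infty,\infty)$, define
\begin{equation*}
\langle t_x\rangle_1\coloneqq\sum_xp_xt_x,\qquad
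\langle t_x\rangle_\alpha\coloneqq\frac1s\log\sum_xp_x2^{st_x}\quad(\alpha>1),
\end{equation*}
where outcomes with $p_x=0$ are omitted. These means are non-decreasing in each $t_x$ and in $\alpha$. They commute with adding a constant, and a mean over pairs $(x,y)$ can be taken first over $y$ and then over $x$.

\begin{definition}[Ebit-normalized monotones]\label{def:class}
The class $\Mon_\alpha$ consists of the real-valued functions $E$ on all bipartite states such that
\begin{itemize}
\item[(M)] $E(\rho)\ge\langle E(\rho_x)\rangle_\alpha$ for every state and every selective PPT operation;
\item[(N)] $E(\Phi_m)=\log m$ for all $m\ge1$;
\item[(B)] $E(\rho\otimes\Phi_2)\le E(\rho)+1$ for every state.
\end{itemize}
We call $E$ normalized if (N) holds, and ebit-normalized if (N) and (B) hold.
\end{definition}

For $\alpha=1$, condition (M) is selective PPT monotonicity as in ref.~\cite{EW}, and it becomes stronger as $\alpha$ grows. Condition (B) follows from (N) whenever $E$ is subadditive, meaning that $E(\rho\otimes\tau)\le E(\rho)+E(\tau)$ for all states. Hence $R\in\Mon_1$ by the main theorem of ref.~\cite{EW}. Appendix~\ref{app:rains} extends this to all orders.

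\begin{lemma}[Rains relative entropies]\label{lem:rains}
For every $\alpha\in[1,\infty]$, we have $\widetilde R_\alpha\in\Mon_\alpha$.
\end{lemma}

\section{The smallest monotone}

We now introduce the quantity that turns out to be extremal.

\begin{definition}[Schemes]\label{def:K}
A scheme on $AB$ is a family $(M_x,L_x,w_x)_x$, where $\{M_x\}_x$ and $\{L_x\}_x$ are positive operator-valued measures (POVMs), $w_x\ge0$, and
\begin{equation}\label{eq:scheme}
-L_x^\Gamma\le w_xM_x^\Gamma\le L_x^\Gamma\qquad\text{for all }x.
\end{equation}
Its value on $\rho$ is $\langle\log w_x\rangle_\alpha$, taken with $p_x=\Tr[\rho M_x]$. Let $K_\alpha(\rho)$ be the supremum of the values of all schemes. In particular,
\begin{equation*}
K(\rho)\coloneqq K_1(\rho)=\sup\sum_x\Tr[\rho M_x]\log w_x .
\end{equation*}
\end{definition}

Two observations will be used repeatedly. First, summing \eqref{eq:scheme} gives $\|\sum_xw_xM_x^\Gamma\|_\infty\le1$. Together with the trivial scheme $(I,I,1)$, this shows that
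\begin{equation}\label{eq:neg}
\sum_xp_xw_x\le\|\rho^\Gamma\|_1,\qquad0\le K_\alpha(\rho)\le\log\|\rho^\Gamma\|_1 .
\end{equation}
Second, let $D\coloneqq d_Ad_B$ and $\delta\in(0,1/2]$. Since $\|M_x^\Gamma\|_\infty\le\|M_x\|_2\le\Tr M_x$, the substitution
\begin{equation}\label{eq:smooth}
L_x\mapsto(1-\delta)L_x+\delta\,\frac{\Tr M_x}{D}\,I,\qquad w_x\mapsto(1-\delta)w_x+\frac\delta D
\end{equation}
produces another scheme. It lowers the value by at most $-\log(1-\delta)\le2\delta$. We may therefore restrict to positive weights whenever this is convenient.

A scheme is not itself a PPT operation, because $M_x^\Gamma$ need not be positive. The key step is that perfect ebits turn it into one, with outputs that are exactly maximally entangled.

\begin{lemma}[Error-free implementation]\label{lem:exact}
Fix a scheme and integers $m\ge2$ and $\ell\ge3$. Set
\begin{equation*}
c\coloneqq\frac{m\ell}{(m+1)(\ell+1)},\qquad\gamma\coloneqq c(m-1),\qquad
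k_x\coloneqq\begin{cases}\lfloor\gamma w_x\rfloor-1&\text{if }\gamma w_x\ge\ell,\\1&\text{otherwise.}\end{cases}
\end{equation*}
There is a selective PPT operation that turns $\rho\otimes\Phi_m$ into the ensemble $\{\Tr[\rho M_x],\Phi_{k_x}\}_x$ for every $\rho$, with the outcomes having $k_x=1$ merged into one.
\end{lemma}

\begin{proof}
For those $x$ with $\gamma w_x\ge\ell$, we have $\ell\le k_x+1\le\gamma w_x$, and we set
\begin{equation*}
A_x\coloneqq M_x\otimes\Phi_m,\qquad B_x\coloneqq c\,L_x\otimes(I-\Phi_m).
\end{equation*}
Note that $L_x^\Gamma\ge0$. Applying \eqref{eq:scheme} on each eigenspace of $F$, we find
\begin{equation*}
\pm(k_x+1)A_x^\Gamma\le\frac\gamma m\,L_x^\Gamma\otimes I
=c\Big(1-\frac1m\Big)L_x^\Gamma\otimes I
\le c\,L_x^\Gamma\otimes\Big(I-\frac Fm\Big)=B_x^\Gamma .
\end{equation*}
The operator $N=\sum_x(A_x+B_x)$ satisfies $N\le I\otimes\Phi_m+c\,I\otimes(I-\Phi_m)\le I$, and
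\begin{equation*}
N^\Gamma\le\Big(1+\frac1\ell\Big)\sum_xB_x^\Gamma\le\Big(1+\frac1\ell\Big)\Big(1+\frac1m\Big)c\,I=I .
\end{equation*}
So Lemma~\ref{lem:iso} applies. On the input $\rho\otimes\Phi_m$, the expectation of $A_x$ is $\Tr[\rho M_x]$ and that of $B_x$ is zero. The failure outcome collects the remaining probability.
\end{proof}

Define the \emph{exact yield} $Y_\alpha(\rho)$ as the supremum of $\langle\log k_x\rangle_\alpha$ over selective PPT operations for which every output $\rho_x$ equals some $\Phi_{k_x}$, with $k_x\ge1$.

\begin{theorem}[Smallest monotone]\label{thm:main}
Let $\alpha\in[1,\infty]$. Then $K_\alpha\in\Mon_\alpha$, and
\begin{equation*}
E(\rho)\ge K_\alpha(\rho)\qquad\text{for all }E\in\Mon_\alpha\text{ and all states }\rho .
\end{equation*}
Moreover,
\begin{gather}
K_\alpha(\rho)=\lim_{m\to\infty}\big[Y_\alpha(\rho\otimes\Phi_m)-\log m\big],\label{eq:oper}\\
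K_\alpha(\rho)-\log6\le Y_\alpha(\rho\otimes\Phi_2)\le K_\alpha(\rho)+1.\label{eq:oneebit}
\end{gather}
\end{theorem}

\begin{proof}
To prove (M), let $\{\mathcal P_x\}_x$ be a selective PPT operation. For each $x$, choose a scheme $(M_{xy},L_{xy},w_{xy})_y$ on its output space. Consider the family
\begin{equation*}
\big(\mathcal P_x^\dagger(M_{xy}),\ \mathcal P_x^\dagger(L_{xy}),\ w_{xy}\big)_{x,y}.
\end{equation*}
Its first two components are POVMs. It satisfies \eqref{eq:scheme} because $\Gamma\circ\mathcal P_x^\dagger\circ\Gamma$ is a positive map. It is therefore a scheme, and on $\rho$ the outcome $(x,y)$ has probability $p_x\Tr[\rho_xM_{xy}]$. Its value is the mean over $x$ of the values of the chosen schemes on $\rho_x$. Optimizing them gives $K_\alpha(\rho)\ge\langle K_\alpha(\rho_x)\rangle_\alpha$.

For (N), the upper bound is in \eqref{eq:neg}. The lower bound comes from the two-outcome scheme
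\begin{equation}\label{eq:bell}
(\Phi_m,\,I,\,m),\qquad(I-\Phi_m,\,0,\,0).
\end{equation}

For (B), take a scheme on $AA'BB'$, where $A'B'$ holds $\Phi_m$. Set
\begin{equation*}
M_x'\coloneqq\Tr_{A'B'}[M_x(I\otimes\Phi_m)],\qquad L_x'\coloneqq m^{-2}\Tr_{A'B'}L_x .
\end{equation*}
These are POVMs on $AB$. Applying \eqref{eq:scheme} to the terms with $\Pi_+$ and $\Pi_-$ separately, we obtain
\begin{equation*}
\pm w_x(M_x')^\Gamma=\pm\frac{w_x}m\Tr_{A'B'}\big[M_x^\Gamma\big(I\otimes(\Pi_+-\Pi_-)\big)\big]
\le\frac1m\Tr_{A'B'}L_x^\Gamma=m\,(L_x')^\Gamma .
\end{equation*}
Thus $(M_x',L_x',w_x/m)_x$ is a scheme. It has the same outcome probabilities on $\rho$ as the original scheme has on $\rho\otimes\Phi_m$. Hence
\begin{equation}\label{eq:ebit}
K_\alpha(\rho\otimes\Phi_m)\le K_\alpha(\rho)+\log m,
\end{equation}
and $K_\alpha\in\Mon_\alpha$.

Every function with (M) and (N) is at least $Y_\alpha$. By \eqref{eq:ebit}, this gives $Y_\alpha(\rho\otimes\Phi_m)\le K_\alpha(\rho)+\log m$. Conversely, fix a scheme and $\ell$ in Lemma~\ref{lem:exact}. As $m\to\infty$, we have $k_x/m\to w_x\ell/(\ell+1)$ for every $x$, so that
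\begin{equation*}
\liminf_{m\to\infty}\big[Y_\alpha(\rho\otimes\Phi_m)-\log m\big]\ge\langle\log w_x\rangle_\alpha-\log(1+1/\ell).
\end{equation*}
Letting $\ell\to\infty$ and optimizing the scheme proves \eqref{eq:oper}. For $m=2$ and $\ell=3$, we have $\gamma=1/2$, and $k_x\ge w_x/6$ for every $x$. This proves \eqref{eq:oneebit}.

Finally, let $E\in\Mon_\alpha$. Using (B) $n$ times, we get
\begin{equation*}
E(\rho)\ge E(\rho\otimes\Phi_{2^n})-n\ge Y_\alpha(\rho\otimes\Phi_{2^n})-n .
\end{equation*}
The right side tends to $K_\alpha(\rho)$ by \eqref{eq:oper}.
\end{proof}

\begin{remark}[Role of the extra ebit]
Without (B), the smallest monotone is $Y_\alpha$ itself, which vanishes on every state of full rank. Indeed, if $\rho>0$ and $\mathcal P_x(\rho)$ is a non-zero multiple of $\Phi_k$, then so is the PPT operator $\mathcal P_x(I)$, which forces $k=1$. By \eqref{eq:oneebit}, a single ebit removes this degeneracy.
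\end{remark}

Definition~\ref{def:K} does not limit the number of outcomes, and it is not jointly convex in its variables. Fixing a grid of weights removes both difficulties.

\begin{theorem}[Efficient computation]\label{thm:sdp}
Let $\delta\in(0,1/2]$, $D=d_Ad_B$, $J\coloneqq\lceil2\delta^{-1}\log(D/\delta)\rceil$, and $w_j\coloneqq2^{j\delta}\delta/D$ for $0\le j\le J$. The value of the semi-definite program
\begin{equation*}
\max\Big\{\sum_{j=0}^J\Tr[\rho M_j]\log w_j:\ M_j,L_j\ge0,\ \sum_jM_j=\sum_jL_j=I,\ \pm w_jM_j^\Gamma\le L_j^\Gamma\Big\}
\end{equation*}
lies between $K(\rho)-4\delta$ and $K(\rho)$. Hence $K$ can be approximated to additive error $\delta$ in time polynomial in $D$, $1/\delta$, and the input length.
\end{theorem}

\begin{proof}
Every feasible point is a scheme. Conversely, start from any scheme and apply \eqref{eq:smooth}. This costs at most $2\delta$ and makes all weights at least $\delta/D$. Lowering a weight preserves \eqref{eq:scheme}. Cap all weights at $D/\delta$. By $\log t\le t$ and \eqref{eq:neg}, this costs at most $\sum_xp_xw_x\delta/D\le\delta$. Rounding down to the grid costs at most another $\delta$. Merging outcomes of equal weight then gives a feasible point.

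The feasible set is bounded. Within the affine subspace given by the two equalities, it contains a ball of inverse-polynomial radius. Its center is given by $M_j=I/(8Jw_J)$ and $L_j=I/(4J)$ for $j\ge1$, with $M_0$ and $L_0$ completing the POVMs. The ellipsoid method therefore applies.
\end{proof}

None of the following properties is among the axioms of Definition~\ref{def:class}. They are proved in Appendix~\ref{app:props}.

\begin{corollary}[Further properties]\label{cor:props}
The monotone $K$ is convex and vanishes exactly on the PPT states. It is strongly superadditive,
\begin{equation*}
K(\rho_{AA'BB'})\ge K(\rho_{AB})+K(\rho_{A'B'}).
\end{equation*}
If $\frac12\|\rho-\tau\|_1\le\varepsilon$ with $\varepsilon\in(0,1/2]$, then $|K(\rho)-K(\tau)|\le\varepsilon\log(4D^2/\varepsilon)$.
\end{corollary}

\section{Distance from the Rains relative entropies}

By Lemma~\ref{lem:rains} and Theorem~\ref{thm:main}, the difference $\widetilde R_\alpha-K_\alpha\ge0$ is exactly the room for improvement within $\Mon_\alpha$. We first determine the orders for which there is any.

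\begin{theorem}[Only the max-Rains relative entropy is smallest]\label{thm:max}
We have $K_\infty=\widetilde R_\infty$. For every fixed $\alpha\in[1,\infty)$, the two-qubit states $|\psi_\lambda\rangle=\sqrt{1-\lambda}\,|00\rangle+\sqrt\lambda\,|11\rangle$ satisfy $K_\alpha(\psi_\lambda)/\widetilde R_\alpha(\psi_\lambda)\to0$ as $\lambda\to0$.
\end{theorem}

\begin{proof}
Let $Q$ be optimal in \eqref{eq:maxrains} and $w=\|Q\|_\infty$. The scheme with outcomes $(Q/w,I,w)$ and $(I-Q/w,0,0)$ shows that $K_\infty(\rho)\ge\log\Tr[\rho Q]$. This gives the first claim.

Now let $\alpha<\infty$ and take a scheme with positive weights. Let $M_x'$ be the compression of $M_x$ to the span of $|00\rangle$ and $|11\rangle$, and set $Q=\sum_xw_xM_x'>0$. By \eqref{eq:scheme}, the diagonal entries of $Q$ are at most one. Hence $Q\le I+Z$, where $Z$ is the off-diagonal part of $Q$, with eigenvalues $\pm z$. Let $f(t)=t^s$ if $\alpha>1$ and $f=\log$ if $\alpha=1$. Operator concavity and monotonicity give
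\begin{equation*}
\sum_xf(w_x)M_x'\le f(Q)\le f(I+Z).
\end{equation*}
Measuring $\psi_\lambda$ in an unbiased eigenbasis of $Z$ gives probabilities $r_\pm=(1\pm a)/2$ with $|a|\le2\sqrt\lambda$. The value of the scheme is thus at most $\langle\log(1\pm z)\rangle_\alpha$, taken with respect to $r$. By H\"older's inequality, or Gibbs' inequality if $\alpha=1$, this is at most $1-H_\alpha(r)$, where $H_\alpha$ is the R\'enyi entropy. The last expression is a smooth even function of $a$ that vanishes at zero. So $K_\alpha(\psi_\lambda)=O(\lambda)$, whereas $\widetilde R_\alpha(\psi_\lambda)\ge R(\psi_\lambda)=h_2(\lambda)\ge\lambda\log(1/\lambda)$.
\end{proof}

For $\alpha=1$, the next two results determine the order of the largest possible improvement. Their proofs are in Appendices~\ref{app:lower} and~\ref{app:example}.

\begin{theorem}[Limit on the improvement]\label{thm:lower}
Let $\rho$ be a state on $\mathbb C^d\otimes\mathbb C^d$ and $\nu\coloneqq\lceil\log d\rceil+1$. Then
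\begin{equation}\label{eq:lower}
K(\rho)\ge H(\rho_B)-H(\rho)-\log(3\nu)\ge2R(\rho)-\log d-3\log(3\nu).
\end{equation}
Consequently, every $E\in\Mon_1$ satisfies $E(\rho)\ge R(\rho)-\frac12\log d-\frac32\log(3\nu)$.
\end{theorem}

\begin{theorem}[Extensive separation]\label{thm:example}
There is a constant $c_0>0$ such that, for infinitely many $d$, some state $\rho$ on $\mathbb C^d\otimes\mathbb C^d$ satisfies
\begin{equation*}
R(\rho)\ge c_0\log d\qquad\text{and}\qquad K(\rho)\le d^{-c_0}.
\end{equation*}
\end{theorem}

We have not determined whether the constant $1/2$ in Theorem~\ref{thm:lower} is optimal.

\section{Probabilistic distillation}

We now apply these results to the task that motivated ref.~\cite{EW}. All distillation quantities below are defined with PPT operations, so upper bounds on them also hold for LOCC.

\subsection{Non-asymptotic case}

Let $V^\varepsilon(\rho)$ be the supremum of $\sum_xp_x\log k_x$ over selective PPT operations whose outputs $\rho_x$ act on $\mathbb C^{k_x}\otimes\mathbb C^{k_x}$ and satisfy $\Tr[\rho_x\Phi_{k_x}]\ge1-\varepsilon$. Allowing only one outcome with $k_x>1$ gives the PPT version $E_d^\varepsilon(\rho)$ of the probabilistic approximate distillable entanglement of ref.~\cite{EW}. Thus $E_d^\varepsilon\le V^\varepsilon$.

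\begin{theorem}[Non-asymptotic bounds]\label{thm:oneshot}
For every state $\rho$, $\varepsilon\in[0,1)$, and $\alpha\in(1,\infty)$,
\begin{equation}\label{eq:upper}
V^\varepsilon(\rho)\le K_\alpha(\rho)+\frac\alpha{\alpha-1}\log\frac1{1-\varepsilon},\qquad
V^\varepsilon(\rho)\le\frac{K(\rho)+\log3}{1-\varepsilon}.
\end{equation}
If $\varepsilon\in(0,3/4]$, then also
\begin{equation}\label{eq:achieve}
V^\varepsilon(\rho)\ge(1-\varepsilon)\Big(K(\rho)-\log\frac6\varepsilon\Big).
\end{equation}
\end{theorem}

The first inequality is the non-asymptotic bound of ref.~\cite{EW}, with $\widetilde R_\alpha$ replaced by $K_\alpha\le\widetilde R_\alpha$. By Theorem~\ref{thm:example} and \eqref{eq:upper}, the bound \eqref{eq:achieve} would be false with $R$ in place of $K$.

\begin{proof}
Let $\omega$ have fidelity $f=\Tr[\omega\Phi_k]$. The scheme \eqref{eq:bell}, and the scheme with outcomes $(\Phi_k,I/3,k/3)$ and $(I-\Phi_k,2I/3,1/3)$, give respectively
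\begin{equation}\label{eq:fid}
K_\alpha(\omega)\ge\log k+\frac1s\log f,\qquad K(\omega)\ge f\log k-\log3 .
\end{equation}
Apply these bounds to each $\rho_x$ and average. Condition (M) then yields \eqref{eq:upper}.

For \eqref{eq:achieve}, take a scheme with positive weights, and put $p_x=\Tr[\rho M_x]$ and $l_x=\Tr[\rho L_x]$. For $p_x>0$, let $t_x=\varepsilon p_x/(p_x+l_x)$. If $t_xw_x\ge3$, set
\begin{equation*}
A_x=(1-\varepsilon)M_x,\qquad B_x=t_xL_x,\qquad k_x=\lfloor t_xw_x\rfloor-1 .
\end{equation*}
Otherwise, drop the outcome and set $k_x=1$. In both cases $k_x\ge t_xw_x/3$. The retained outcomes satisfy $\pm(k_x+1)A_x^\Gamma\le B_x^\Gamma$. Since $t_x\le\varepsilon$, we have $N\le I$ and $N^\Gamma\le\frac43\sum_xB_x^\Gamma\le\frac43\varepsilon I\le I$. So Lemma~\ref{lem:iso} applies. A retained outcome occurs with probability at least $(1-\varepsilon)p_x$. Its fidelity is at least $1-\varepsilon$, because $t_xl_x\le\varepsilon p_x$. Therefore
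\begin{equation*}
\frac{V^\varepsilon(\rho)}{1-\varepsilon}\ge\sum_xp_x\log k_x\ge\sum_xp_x\log w_x-\log\frac3\varepsilon-\sum_xp_x\log\frac{p_x+l_x}{p_x}.
\end{equation*}
The last sum is at most one by concavity. Optimizing the scheme completes the proof.
\end{proof}

\subsection{Asymptotic case}

Let $E_{\PPT}(\rho)$ be the PPT distillable entanglement, the supremum of the rates at which PPT channels turn copies of $\rho$ into ebits with fidelity tending to one. It is at least the LOCC distillable entanglement. The following lemma is the counterpart for $K$ of ref.~\cite[Theorem~1]{Lami}, and rests on the same typicality argument.

\begin{lemma}[Regularization]\label{lem:reg}
For every state, $E_{\PPT}(\rho)=\lim_n\frac1nK(\rho^{\otimes n})=\sup_n\frac1nK(\rho^{\otimes n})$.
\end{lemma}

\begin{proof}
The limit exists and equals the supremum by superadditivity. It is at least $E_{\PPT}(\rho)$ by (M) and \eqref{eq:fid}. Conversely, take a scheme whose value on $\rho$ exceeds $r>0$. Let $M$ be the sum of $M_{x_1}\otimes\dots\otimes M_{x_n}$ over the strings with $w_{x_1}\cdots w_{x_n}\ge2^{nr}$. Products of schemes are schemes (Appendix~\ref{app:props}), so $\|M^\Gamma\|_\infty\le2^{-nr}$. By the law of large numbers, $\Tr[\rho^{\otimes n}M]\to1$. Rains \cite[Theorem~3.1]{Rains} shows that, whenever $0\le M\le I$ and $\|M^\Gamma\|_\infty\le1/k$, some PPT channel produces $\Phi_k$ with fidelity equal to the expectation of $M$. Thus $E_{\PPT}\ge K$. Apply this to $\rho^{\otimes j}$ and use $E_{\PPT}(\rho^{\otimes j})=jE_{\PPT}(\rho)$.
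\end{proof}

In particular, $K$ itself is a \emph{lower} bound on $E_{\PPT}$. Its minimality nevertheless shows that many other monotones are upper bounds.

\begin{theorem}[Converse without continuity]\label{thm:nocont}
Let $E$ be a real-valued, normalized, subadditive, selective PPT monotone. Then $E(\rho)\ge E_{\PPT}(\rho)$ for every state $\rho$.
\end{theorem}

\begin{proof}
We have $E\in\Mon_1$, so $nE(\rho)\ge E(\rho^{\otimes n})\ge K(\rho^{\otimes n})$ by Theorem~\ref{thm:main}. Divide by $n$ and use Lemma~\ref{lem:reg}.
\end{proof}

\begin{remark}[Both qualifiers are needed]
The min-Rains relative entropy \cite{WD17} is $-\log\max_{\sigma\in\PPT'}\Tr[\Pi_\rho\sigma]$, where $\Pi_\rho$ projects onto the support of $\rho$. It is normalized, subadditive, and monotone under PPT channels. Next, consider $\log k$, where $k$ is the least integer such that vectors of Schmidt rank at most $k$ span the support of $\rho$. This function is normalized and subadditive. It is a selective LOCC monotone, since product Kraus operators do not increase Schmidt rank. Both functions vanish on all states of full rank, including distillable ones.
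\end{remark}

The protocol of Lemma~\ref{lem:exact} also settles the rate of probabilistic distillation at $\varepsilon=0$, whenever such distillation is possible at all.

\begin{theorem}[Zero-error dichotomy]\label{thm:zero}
Suppose that, for some $j$, a selective PPT operation turns $\rho^{\otimes j}$ into $\Phi_2$ exactly with positive probability. Then
\begin{equation*}
\lim_{n\to\infty}\frac1nE_d^0(\rho^{\otimes n})=E_{\PPT}(\rho),
\end{equation*}
and every smaller rate is achievable with success probability tending to one. If there is no such $j$, then $E_d^0(\rho^{\otimes n})=0$ for all $n$.
\end{theorem}

\begin{proof}
The last claim holds because LOCC turns $\Phi_k$ into $\Phi_2$ for every $k\ge2$. The upper bound on the rate follows from $E_d^0\le Y_1\le K$ and Lemma~\ref{lem:reg}. For achievability, fix $0<r<E_{\PPT}(\rho)$. Spend $j\lfloor\sqrt n\rfloor$ copies on independent attempts to obtain one perfect ebit. At least one succeeds with probability tending to one. For large $n$, turn the other copies into a state whose fidelity $f$ with $\Phi_k$ tends to one, where $k\ge2^{nr}$. Now apply Lemma~\ref{lem:exact}, with $m=2$ and $\ell=3$, to the scheme \eqref{eq:bell} for $\Phi_k$. With probability $f$, it announces success and outputs exactly $\Phi_{\lfloor k/2\rfloor-1}$.
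\end{proof}

\begin{remark}[The Rains bound at zero error]
Let $\rho=\sum_{i,j}a_{ij}|ii\rangle\!\langle jj|$, where the matrix $a$ is singular and has positive diagonal. Choose a unit vector $|v\rangle=\sum_iv_i|ii\rangle$ in the kernel of $\rho$, say with $v_1\ne0$. Put $A=\frac13|v_1|^2\proj{11}$ and $B=\proj v+\sum_{i\ne j}\proj{ij}$. Then $\pm3A^\Gamma\le B^\Gamma$, $\Tr[\rho A]>0$, and $\Tr[\rho B]=0$. After scaling $A$ and $B$ down by a common factor, Lemma~\ref{lem:iso} yields a perfect ebit with positive probability. Since $E_{\PPT}=R$ on maximally correlated states \cite{Rains}, heralded PPT distillation attains $R(\rho)$ on these states with no error at all.
\end{remark}

In summary, the smallest ebit-normalized selective PPT monotone has a single-copy formula and can be computed efficiently. It governs one-shot, variable-length PPT distillation, and it can be nearly zero where the Rains relative entropy is extensive. Its minimality also shows that, for normalized and subadditive measures, selective PPT monotonicity alone is enough to bound distillable entanglement.

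\appendices

\section{Proof of Lemma~\ref{lem:rains}}\label{app:rains}

Normalization and subadditivity are standard, and (M) for $\alpha=1$ is proved in ref.~\cite{EW}. Let $\alpha>1$, and let $\sigma\in\PPT'$ have support containing that of $\rho$. Put $n_x=\|\mathcal P_x(\sigma)^\Gamma\|_1$. The direct sum of the maps $\Gamma\circ\mathcal P_x\circ\Gamma$ is a channel, so $\sum_xn_x\le1$. If $p_x>0$, then $n_x>0$ and $\sigma_x\coloneqq\mathcal P_x(\sigma)/n_x\in\PPT'$. For finite $\alpha$, summing over these $x$,
\begin{equation*}
2^{(\alpha-1)\widetilde D_\alpha(\rho\|\sigma)}
\ge\sum_xp_x^\alpha n_x^{1-\alpha}2^{(\alpha-1)\widetilde D_\alpha(\rho_x\|\sigma_x)}
\ge\sum_xn_x^{1-\alpha}\big(p_x2^{s\widetilde R_\alpha(\rho_x)}\big)^\alpha
\ge\Big(\sum_xp_x2^{s\widetilde R_\alpha(\rho_x)}\Big)^\alpha .
\end{equation*}
The three steps use data processing, the definition of $\widetilde R_\alpha$, and H\"older's inequality. For $\alpha=\infty$, the inequality $\rho\le\lambda\sigma$ implies $p_x\rho_x\le\lambda n_x\sigma_x$, and hence $\sum_xp_x2^{\widetilde R_\infty(\rho_x)}\le\lambda$. Optimizing over $\sigma$ gives (M) in both cases.

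\section{Proof of Corollary~\ref{cor:props}}\label{app:props}

For a scheme with positive weights, the value on $\rho$ is $\Tr[\rho G]$ with $G=\sum_x(\log w_x)M_x$. So $K$ is a supremum of linear functions, and is convex.

By \eqref{eq:neg}, $K$ vanishes on PPT states. Otherwise, choose a rank-one projection $P$ with $\Tr[\rho P^\Gamma]=-a<0$. Note that $\|P^\Gamma\|_\infty\le1$, so that $a\le1$. Set
\begin{equation*}
M_\pm=\tfrac12(I\mp P^\Gamma),\qquad w_\pm=1\pm a,\qquad L_-=w_-M_-,\qquad L_+=w_+M_++aP^\Gamma .
\end{equation*}
Then $M_\pm^\Gamma\ge0$ and $L_+=I-L_-\ge0$, and \eqref{eq:scheme} holds. The value of this scheme is $1-h_2\big(\frac{1+a}2\big)>0$.

If $\pm X\le L$ and $\pm X'\le L'$, then
\begin{equation*}
L\otimes L'\pm X\otimes X'=\tfrac12(L+X)\otimes(L'\pm X')+\tfrac12(L-X)\otimes(L'\mp X')\ge0 .
\end{equation*}
Hence the product $(M_x\otimes M_y',L_x\otimes L_y',w_xw_y')_{x,y}$ of two schemes is a scheme. Its value on a joint state is the sum of the values on the two marginals. This proves strong superadditivity.

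For continuity, apply \eqref{eq:smooth} with $\delta=\varepsilon$ to a scheme for $\rho$, at a cost of at most $2\varepsilon$. The resulting operator satisfies $G\ge\log(\varepsilon/D)\,I$. It also satisfies $G\le(\log D)I$, because $K\le\log D$ on every state. Thus $\Tr[(\rho-\tau)G]\le\varepsilon\log(D^2/\varepsilon)$. Optimizing the scheme gives $K(\rho)-K(\tau)\le\varepsilon\log(4D^2/\varepsilon)$, and the roles of $\rho$ and $\tau$ can be exchanged.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the standard pinching method \cite{Hayashi}. Form $\tau_B$ by rounding every eigenvalue of $\rho_B$ up to the nearest element of $\{1,2^{-1},\dots,2^{-\lceil\log d\rceil}\}$. Then $\tau_B$ commutes with $\rho_B$, has at most $\nu$ distinct eigenvalues, and satisfies $\tau_B\ge\rho_B$ and $\Tr\tau_B\le3$. Define $\tau_A$ in the same way. A pinching with $\nu$ blocks is a mixture of $\nu$ unitary channels, so it raises the entropy by at most $\log\nu$.

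Let $\rho'$ be the pinching of $\rho$ by the eigenspaces of $I\otimes\tau_B$, so that $\rho'_B=\rho_B$. Choose a common eigenbasis $\{|v_x\rangle\}_x$ of $\rho'$ and $I\otimes\tau_B$, with respective eigenvalues $p_x$ and $t_x$. Then $\langle v_x|\rho|v_x\rangle=p_x$. Set
\begin{equation*}
M_x=\proj{v_x},\qquad w_x=p_x/t_x,\qquad L_x=w_x\,I\otimes\Tr_AM_x .
\end{equation*}
Every rank-one projection $M$ satisfies $\pm M^\Gamma\le(I\otimes\Tr_AM)^\Gamma$. Indeed, in a Schmidt basis with squared coefficients $\lambda_i$, this reduces to the positivity of the numbers $\lambda_i\pm\lambda_i$ and of the matrices
\begin{equation*}
\begin{pmatrix}\lambda_j&\pm\sqrt{\lambda_i\lambda_j}\\\pm\sqrt{\lambda_i\lambda_j}&\lambda_i\end{pmatrix}.
\end{equation*}
So \eqref{eq:scheme} holds. Moreover, $\sum_xL_x=I\otimes\rho_B\tau_B^{-1}\le I$. The remainder acts only on $B$ and is therefore PPT. Adding it to one of the $L_x$ gives a scheme, and
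\begin{equation*}
K(\rho)\ge\sum_xp_x\log\frac{p_x}{t_x}=-H(\rho')-\Tr[\rho_B\log\tau_B]\ge H(\rho_B)-H(\rho)-\log(3\nu).
\end{equation*}

For the second inequality in \eqref{eq:lower}, let $\rho''$ be the pinching of $\rho'$ by the eigenspaces of $\tau_A\otimes I$. Let $\tau$ be the state proportional to $\tau_A\otimes\tau_B$, and put $\sigma=\tau^{1/4}(\rho'')^{1/2}\tau^{1/4}$. Since $\tau$ is a product state and $\Gamma$ preserves the Hilbert--Schmidt norm, H\"older's inequality gives
\begin{equation*}
\|\sigma^\Gamma\|_1\le\|\tau^{1/4}\|_4^2\,\|(\rho'')^{1/2}\|_2=1 .
\end{equation*}
The operators $\rho''$ and $\tau$ commute, both are invariant under the pinchings, and the support of $\rho''$ contains that of $\rho$. Hence
\begin{equation*}
2R(\rho)\le2\widetilde D_1(\rho\|\sigma)=-2H(\rho)+H(\rho'')-\Tr[\rho\log\tau]
\le H(\rho_A)+H(\rho_B)-H(\rho)+2\log(3\nu).
\end{equation*}
With $H(\rho_A)\le\log d$, this proves \eqref{eq:lower}. Averaging \eqref{eq:lower} with $K\ge0$ and using Theorem~\ref{thm:main} gives the last claim.

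\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

The following lemma gives a way to show that $K$ is small. The operator $X$ in it need not be positive, which is what separates $K$ from $R$.

\begin{lemma}[Hermitian approximations]\label{lem:dual}
Let $\rho$ be a state on $\mathbb C^d\otimes\mathbb C^d$ and $\eta\in(0,1]$. If a Hermitian operator $X$ satisfies $\|\rho-X\|_1\le\eta$ and $\|X^\Gamma\|_1\le1+\eta$, then $K(\rho)\le\eta\log(e^3d/\eta)$.
\end{lemma}

\begin{proof}
Take a scheme with positive weights, and set $r_x=\min\{p_x,|\Tr[XM_x]|\}$. Then $\sum_x(p_x-r_x)\le\eta$. By \eqref{eq:scheme}, we also have $\sum_xr_xw_x\le\sum_x\Tr[|X^\Gamma|L_x^\Gamma]\le1+\eta$. Using $\log t\le(t-1)\log e$ and \eqref{eq:neg}, we find
\begin{align*}
\sum_xr_x\log w_x&\le(\log e)\sum_xr_x(w_x-1)\le2\eta\log e,\\
\sum_x(p_x-r_x)\log w_x&\le\sum_x(p_x-r_x)\Big(\log\frac d\eta+\frac{\eta w_x}d\log e\Big)\le\eta\log\frac{ed}\eta .
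\end{align*}
Adding the two lines proves the claim.
\end{proof}

The construction combines twisting by a shield system \cite{HHHO} with leftover hashing \cite{ILL}. We use two distributions that have different entropies but differ in only one Fourier coefficient. The shield suppresses that coefficient under partial transposition. Hashing then makes the distribution of higher entropy nearly uniform, while the other stays far from uniform.

\subsection{The shield}

Let $b\ge3$ be an odd integer, to be fixed below. On $\mathbb C^b\otimes\mathbb C^b$, let $W|i,j\rangle=|i+j,i-j\rangle$, with arithmetic modulo $b$. Define unitaries indexed by $\mathbb F_2^2$,
\begin{equation*}
U_{00}=I,\qquad U_{11}=F,\qquad U_{01}=W,\qquad U_{10}=FW .
\end{equation*}
If $g+g'=11$, then $U_gU_{g'}^\dagger=F$, whose partial transpose $b\Phi_b$ has trace norm $b$. In all other cases, $U_gU_{g'}^\dagger$ is one of $I,W,FW,WF,FWF$ or their inverses. It then permutes the basis by a matrix $(a_{kl})$ over $\mathbb Z_b$ with invertible diagonal entries. Its partial transpose
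\begin{equation*}
\sum_{i,j}|a_{11}i+a_{12}j,\ j\rangle\!\langle i,\ a_{21}i+a_{22}j|
\end{equation*}
is thus again a permutation matrix.

For $g\in(\mathbb F_2^2)^n$, put $U_g=\bigotimes_iU_{g_i}$, and let $\kappa(g)$ count the positions with $g_i=11$. It follows that $(U_gU_{g'}^\dagger)^\Gamma$ has trace norm $b^{2n-\kappa(g+g')}$, and is unitary if $\kappa(g+g')=0$.

\subsection{The encoding}

Let $n$ be a multiple of five and $k=8n/5$. Let $T:\mathbb F_2^k\to(\mathbb F_2^2)^n$ be a linear map, to be chosen below. For a real function $f$ on $(\mathbb F_2^2)^n$, write
\begin{equation*}
\hat f(g)=\sum_zf(z)(-1)^{g\cdot z},\qquad f_T(a)=\sum_{z:\,T^{\mathsf t}z=a}f(z)\quad(a\in\mathbb F_2^k).
\end{equation*}
Define an operator of local dimension $d=2^kb^n$ by
\begin{equation*}
\Theta(f)=2^{-k}b^{-2n}\sum_{y,y'\in\mathbb F_2^k}\hat f(Ty+Ty')\,|yy\rangle\!\langle y'y'|\otimes U_{Ty}U_{Ty'}^\dagger .
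\end{equation*}
Undoing the controlled unitary $U_{Ty}$ turns $\Theta(f)$ into $\sum_af_T(a)\proj{\phi_a}\otimes I/b^{2n}$, where the vectors $|\phi_a\rangle=2^{-k/2}\sum_y(-1)^{a\cdot y}|yy\rangle$ are orthonormal. Replacing $f_T$ by the constant $2^{-k}$ gives the separable state $\sigma_0=2^{-k}b^{-2n}\sum_y\proj{yy}\otimes I$. Thus
\begin{equation}\label{eq:tnorm}
\|\Theta(f)-\sigma_0\|_1=\|f_T-2^{-k}\|_1 .
\end{equation}
Partial transposition sends $|yy\rangle\!\langle y'y'|$ to $|yy'\rangle\!\langle y'y|$. Each block row and block column of $\Theta(f)^\Gamma$ therefore contains at most one non-zero block. Consequently,
\begin{equation}\label{eq:gnorm}
\|\Theta(f)^\Gamma\|_1=\sum_y|\hat f(Ty)|\,b^{-\kappa(Ty)}.
\end{equation}
For the same reason, if $|\hat f|\le1$ and $\hat f$ vanishes wherever $\kappa>0$, then $\|\Theta(f)^\Gamma\|_\infty\le2^{-k}b^{-2n}$.

\subsection{The state and its Rains relative entropy}

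List the elements of $\mathbb F_2^2$ as $00,01,10,11$, and set
\begin{equation*}
\mu=\tfrac14(2,1,1,0),\qquad q=\tfrac1{16}(9,3,3,1),\qquad\Delta=\mu-q=\tfrac1{16}(-1,1,1,-1).
\end{equation*}
Then $\hat\mu(11)=0$, the transform $\hat\Delta$ is supported on $11$, and $|\Delta|\le q$ pointwise. The entropies satisfy
\begin{equation*}
H(\mu)=\tfrac32<\tfrac85<2h_2(\tfrac14)=H(q).
\end{equation*}

Our state is $\rho=\Theta(\mu^{\otimes n})$. By the preceding subsection, $Q=2^kb^{2n}\rho$ satisfies $\|Q^\Gamma\|_\infty\le1$. Hence $\Tr[\sigma Q]\le1$ for all $\sigma\in\PPT'$. Measuring in an eigenbasis of $\rho$ and applying the log-sum inequality gives $\widetilde D_1(\rho\|\sigma)\ge\Tr[\rho\log Q]-\log\Tr[\sigma Q]$. So, for every $T$,
\begin{equation}\label{eq:Rbig}
R(\rho)\ge\Tr[\rho\log Q]=k-H\big((\mu^{\otimes n})_T\big)\ge k-nH(\mu)=\frac n{10}.
\end{equation}

\subsection{The Hermitian approximation}

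We first fix constants, all independent of $n$. Choose $t\in(0,1)$ with $H_{1+t}(q)>8/5$, and put $\beta=\frac t4\big(H_{1+t}(q)-\frac85\big)\in(0,1)$. Choose $\theta\in(0,1/2)$ with $h_2(\theta)\le\beta$, and then an odd $b$ with $b^\theta\ge16$.

Expand $\mu^{\otimes n}=\sum_{S\subseteq\{1,\dots,n\}}f_S$, where $f_S$ has the factor $\Delta$ at the positions in $S$ and the factor $q$ elsewhere. Define
\begin{equation*}
X=\sigma_0+\sum_{|S|>\theta n}\Theta(f_S).
\end{equation*}
We have $|\hat f_S|\le1$, and $\hat f_S$ vanishes wherever $\kappa<|S|$. By \eqref{eq:gnorm}, for every $T$,
\begin{equation}\label{eq:Xneg}
\|X^\Gamma\|_1\le1+2^{n+k}b^{-\theta n}\le1+2^{-n}.
\end{equation}

Now choose $T$ uniformly at random. Two distinct points have the same image under $T^{\mathsf t}$ with probability $2^{-k}$. For any real function $f$, with $\bar f\coloneqq2^{-k}\sum_zf(z)$, expanding the square therefore gives $\mathbb E\|f_T-\bar f\|_2^2=(1-2^{-k})\|f\|_2^2$. By the Cauchy--Schwarz inequality,
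\begin{equation*}
\mathbb E\|f_T-\bar f\|_1\le2^{k/2}\|f\|_2 .
\end{equation*}
We also have the trivial bound $\|f_T-\bar f\|_1\le2\|f\|_1$. Apply the first bound to the part of $f$ where $|f|\le2^{-k}$, and the second to the rest. This yields
\begin{equation*}
\mathbb E\|f_T-\bar f\|_1\le\sqrt{\xi(f)}+2\xi(f),\qquad\xi(f)\coloneqq2^{kt}\sum_z|f(z)|^{1+t}.
\end{equation*}
Since $|f_S|\le q^{\otimes n}$, we have $\xi(f_S)\le2^{-4\beta n}$ for all $S$. Moreover, $\bar f_\emptyset=2^{-k}$, and $\bar f_S=0$ for $S\ne\emptyset$. There are at most $2^{nh_2(\theta)}\le2^{\beta n}$ sets with $|S|\le\theta n$. By \eqref{eq:tnorm},
\begin{equation*}
\mathbb E\|\rho-X\|_1\le\sum_{|S|\le\theta n}\mathbb E\|(f_S)_T-\bar f_S\|_1\le3\cdot2^{-\beta n}\eqqcolon\eta .
\end{equation*}
Fix a map $T$ for which $\|\rho-X\|_1\le\eta$. For large $n$, we have $2^{-n}\le\eta\le1$. Lemma~\ref{lem:dual} and \eqref{eq:Xneg} then give $K(\rho)=O(n2^{-\beta n})$. Since $\log d=(8/5+\log b)\,n$, this bound and \eqref{eq:Rbig} prove the theorem, for a sufficiently small $c_0>0$ and all sufficiently large $n$ divisible by five.

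\end{document}
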